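\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Hm}{\underline{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Sharp Matrix Entropy-Power Inequality for Discrete Sources of Large Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
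The best constant in the weighted matrix entropy-power inequality is determined for independent discrete sources, in the limit of large entropies, for every indecomposable real or complex matrix and all interior weights. It is an arithmetic height of the configuration of columns, and is infinite unless that configuration is algebraic. It follows that, in the same limit, the inequality holds for every matrix once each nonzero maximal minor is replaced by one. For entropies with bounded differences, this is tight exactly for the matrices equivalent to totally unimodular ones.
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)^t$ have independent components and let $\A$ be an $m\times n$ matrix of rank $m$. For a set $S$ of $m$ column indices write $p_S=\det\A_S$. Call $S$ a \emph{basis} if $p_S\ne0$, and let $\cB=\cB(\A)$ be the set of bases. The matrix entropy-power inequality (EPI) of Zamir and Feder~\cite{ZF} says that, for given differential entropies $h(X_j)$, normal components minimize $h(\A X)$. Rioul and Zamir~\cite{RZ} found its equality case and extended the inequality to complex $\A$ and $X$. By the Cauchy--Binet formula, both versions read
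\begin{equation}\label{mepi}
e^{2h(\A X)/\beta}\ \geq\ \sum_{S\in\cB}|p_S|^2\prod_{j\in S}e^{2h(X_j)/\beta},
\end{equation}
with $\beta=1$ in the real case and $\beta=2$ in the complex case. Here the $X_j$ have continuous positive densities and finite entropies, and logarithms are natural. Normal components (circularly symmetric if $\beta=2$) give equality. The later generalizations~\cite{AJN,ACZ} also concern densities.

Can one do without densities? For the discrete entropy $H$, \eqref{mepi} cannot hold as written: multiplying a column by a constant and dividing the source by it changes the minors but none of the entropies. The discrete EPIs that we know of concern a single sum. Tao~\cite{Tao} proved that i.i.d.\ variables in a torsion-free group satisfy
\begin{equation}\label{tao}
H(X_1+X_2)\geq H(X_1)+\tfrac12\log2-o(1)
\end{equation}
as $H(X_1)\to\infty$. Two summands with different laws are treated in~\cite{HAT,GGK} and, with sharp high-entropy bounds, in~\cite{Wang}. Longer sums of lattice vectors are studied in~\cite{FGR,Stab}. When the laws may differ, the coefficients of a single sum play no role, since they can be absorbed into the sources. For $m\geq2$ this is no longer so, because the cross-ratios of the columns survive every rescaling.

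We find the exact effect of these cross-ratios in the limit of large entropies (Theorem~\ref{main}). As an example, let $\lambda\neq0,1$ and
\begin{equation}\label{Alambda}
\A=\begin{pmatrix}1&0&1&1\\0&1&1&\lambda\end{pmatrix}.
\end{equation}
Over all independent discrete complex sources whose entropies tend to infinity, the least limit of $H(\A X)-\frac12\sum_jH(X_j)$ is
\begin{equation}\label{example}
\frac12\log\Bigl(a_0\prod_{k=1}^d2\bigl(1+|\lambda_k|+|1-\lambda_k|\bigr)\Bigr),
\end{equation}
where $a_0\prod_k(x-\lambda_k)$, $a_0>0$, is the primitive minimal polynomial of $\lambda$ over $\Z$. The limit is infinite if $\lambda$ is transcendental. Each conjugate $\lambda_k$ contributes one application of~\eqref{mepi}. Thus the complex inequality of~\cite{RZ} enters even for real sources and a real matrix, say with $\lambda=\sqrt[3]2$.

We then deduce a high-entropy version of~\eqref{mepi} that involves only $\cB$ and holds uniformly in $\A$ (Theorem~\ref{free}). We settle its equality case for entropies with bounded differences (Theorem~\ref{eq}) and apply it to blind source extraction.

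The plan of combining an inverse sumset theorem with a continuous EPI is Tao's~\cite{Tao}. Conjugates and denominators of $\lambda$ are known to govern the cardinality of a sum of dilates $E+\lambda E$~\cite{KP,CL} and the entropy of random polynomials in $\lambda$~\cite{BV}. The arithmetic of the coefficients also matters for the degrees of freedom of interference channels~\cite{WSV}.

\section{The Sharp Constant}\label{statement}

From now on, \emph{sources} are independent discrete complex random variables of finite entropy. We write $\Hm=\min_jH(X_j)$.

Call $\A$ and $\mathbf{G}\A\mathbf{D}$ \emph{equivalent} if $\mathbf{G}$ is invertible and $\mathbf{D}$ is invertible and diagonal. Equivalent matrices have the same bases and, after rescaling the sources, give the same entropies. Number the columns so that $S_0=\{1,\ldots,m\}$ is a basis. Then $\A$ is equivalent to $(\I_m\mid\B)$ with $\B=(B_{ij})_{i\leq m<j}$. Join $i$ and $j$ by an edge when $B_{ij}\ne0$, that is, when the set $S_0-i+j$ obtained by exchanging $i$ for $j$ is a basis.

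\begin{definition}
The matrix $\A$ is \emph{indecomposable} if $n\geq2$ and this graph on $\{1,\ldots,n\}$ is connected.
\end{definition}

\begin{remark}\label{blocks}
In general $(\I_m\mid\B)$ is a direct sum of blocks, one for each connected component. Then $H(\A X)$ is the sum of the entropies of the blocks, and a basis is a union of bases of the blocks. In the terms of~\cite{RZ}, an isolated vertex is a component that is recoverable (if $i\leq m$) or not present (if $j>m$).
\end{remark}

Let $\A$ be indecomposable. Fix $S_0$ and a spanning tree of the graph, both depending only on $\cB$. By scaling rows and columns we reach the \emph{canonical form} $(\I_m\mid\B)$, in which $B_{ij}=1$ on the tree. It is unique, since a scaling multiplies $B_{ij}$ by a ratio $D_j/D_i$, and preserves the tree entries only if all $D_j$ are equal. Let $K\subset\C$ be the field generated by the entries of $\B$. The reduction uses only field operations, so $K$ is the smallest field over which a matrix equivalent to $\A$ is defined. We take $\A$ in canonical form.

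For $c\in\R^n$, let $\Pi(c)$ be the set of probability distributions $\pi$ on $\cB$ with $\sum_{S\ni j}\pi_S=c_j$ for all $j$. The weights $c$ are \emph{interior} if some $\pi\in\Pi(c)$ has full support. Note that $\sum_jc_j=m$. The quantity to be bounded is the \emph{gain}
\begin{equation}
\delta(X)=H(\A X)-\sum_jc_jH(X_j).
\end{equation}

\begin{definition}
Suppose that $d=[K:\Q]$ is finite. For each of the $d$ embeddings $\sigma\colon K\to\C$ and each nonzero prime ideal $\fp$ of the ring of integers of $K$, put
\begin{align}
g_\sigma&=\max_{\pi\in\Pi(c)}\Bigl\{\tfrac12H(\pi)+\sum_S\pi_S\log|\sigma(p_S)|\Bigr\},\label{gs}\\
g_\fp&=\max_{\pi\in\Pi(c)}\sum_S\pi_S\log|p_S|_\fp,\label{gp}
\end{align}
where $|x|_\fp=(\mathrm{N}\fp)^{-\ord_\fp x}$ and $\mathrm{N}$ is the ideal norm. Almost all $g_\fp$ vanish. The \emph{height} of $\A$ is
\begin{equation}
\gamma_c(\A)=\sum_\sigma g_\sigma+\sum_\fp g_\fp .
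\end{equation}
If $K$ contains a transcendental number, set $\gamma_c(\A)=\infty$.
\end{definition}

By convex duality, this is Schmidt's logarithmic height of the row space~\cite{Schmidt}, minimized at each place over column scalings of weighted geometric mean one. Such heights occur in arithmetic invariant theory~\cite{Burnol}. Using the same $\pi$ in every term, the product formula $\prod_\sigma|\sigma(x)|\prod_\fp|x|_\fp=1$ gives
\begin{equation}\label{product}
\gamma_c(\A)\geq\frac d2\,H(\pi)\qquad(\pi\in\Pi(c)).
\end{equation}

\begin{theorem}\label{main}
Let $\cB$ be the set of bases of an indecomposable matrix, let $c$ be interior weights, and let $T>0$.
\begin{itemize}
\item[(a)] There is $C=C(\cB,c,T)$ such that, for every complex $\A$ with bases $\cB$ and all sources with $\Hm>0$,
\begin{equation}\label{dmepi}
\delta(X)\geq\min\{\gamma_c(\A),T\}-C/\Hm.
\end{equation}
\item[(b)] If $\gamma_c(\A)<\infty$, there is a sequence of sources, real if $\A$ is real, with $\Hm\to\infty$ and $\delta(X)\to\gamma_c(\A)$.
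\item[(c)] Up to equivalence, only finitely many $\A$ with bases $\cB$ have $\gamma_c(\A)\leq T$.
\end{itemize}
In particular, $\liminf_{\Hm\to\infty}\delta(X)=\gamma_c(\A)$ for each such $\A$.
\end{theorem}

\begin{remark}
For~\eqref{Alambda} and $c_j=\frac12$, the set $\Pi(c)$ consists of the $\pi$ that give equal mass to complementary bases. The products of complementary minors are $1$, $\lambda$ and $1-\lambda$ up to sign. Hence
\begin{align*}
2g_\sigma&=\log\bigl(2(1+|\sigma\lambda|+|1-\sigma\lambda|)\bigr),\\
2g_\fp&=\log\max\{1,|\lambda|_\fp\}.
\end{align*}
The terms $2g_\fp$ add up to $\log a_0$, which gives~\eqref{example}. For $\lambda=u/w$ in lowest terms, $e^{2\gamma_c}=2(|u|+|w|+|u-w|)\geq8$, while $e^{2\gamma_c}\geq16$ for irrational $\lambda$. Thus every $2\times4$ matrix with six nonzero maximal minors gains at least $3/2$ bits in the limit. This value is attained exactly for $\lambda\in\{-1,\frac12,2\}$.
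\end{remark}

\begin{remark}
It is the constant $\gamma_c(\A)$ that is sharp. We do not claim that the error term is optimal, nor do we compute the least $H(\A X)$ for each prescribed list of entropies.
\end{remark}

\section{A Proof of the Lower Bound by Smoothing}\label{proof}

The proof of Theorem~\ref{main}(a) has three ingredients: (i)~sources of bounded gain absorb noise spread over a long progression; (ii)~some such noise smooths the sources and hardly increases the gain; (iii)~for smooth sources the gain splits into contributions of the primes and of the embeddings of $K$.

Summands are independent unless stated otherwise. For finitely supported variables or vectors put
\[
\rho_U(Z)=H(U+Z)-H(U)=I(Z;U+Z).
\]
Data processing gives the Kaimanovich--Vershik inequality~\cite{KV}
\begin{equation}\label{kv}
0\leq\rho_{U+V}(Z)\leq\rho_U(Z).
\end{equation}
Since $\rho_U(Z+Z')=\rho_U(Z')+\rho_{U+Z'}(Z)$, it follows that
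\begin{equation}\label{sub}
\begin{split}
\rho_U(Z)&\leq\rho_U(Z+Z')\\
&\leq\rho_U(Z')+\min\{\rho_U(Z),\rho_{Z'}(Z)\}.
\end{split}
\end{equation}
Let $\dist(U,V)=H(U-V)-\frac12H(U)-\frac12H(V)$ be the Ruzsa distance, computed with independent copies.

\begin{lemma}[{Tao~\cite[Thms.~1.10 and~1.11]{Tao}}]\label{taolemma}
For finitely supported complex variables, $\dist$ obeys the triangle inequality and $\dist(U,-V)\leq3\dist(U,V)$. If $\dist(U,-U)\leq\kappa$, there is a variable $E$, possibly dependent on $U$, such that $U+E$ is uniform on a set
\begin{equation}\label{gap}
P=\{x+n_1v_1+\cdots+n_rv_r:\ n_l\in\Z,\ 0\leq n_l<N_l\},
\end{equation}
where $r$ and $H(E)$ are bounded in terms of $\kappa$ alone.
\end{lemma}

The triangle inequality for $U$, $V$, $-Z$ reads $H(U+Z)\leq H(U-V)+\rho_V(Z)$. As $H(U-V)\geq H(V)$, we get
\begin{equation}\label{transfer}
\rho_U(Z)\leq\rho_V(Z)+2\dist(U,V).
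\end{equation}

\subsection{Reduce to bounded gain}

We may assume finite supports. Indeed, condition each $X_j$ on a finite set, let $\mathcal E$ be the joint event, and use $H(\A X)\geq\mathbb{P}(\mathcal E)H(\A X\mid\mathcal E)$. As the sets increase, $\mathbb{P}(\mathcal E)\to1$ and the conditioned entropies tend to $H(X_j)$, so~\eqref{dmepi} passes to the limit.

For a basis $S$, conditioning on the sources outside $S$ gives
\[
\delta_S:=H(\A X)-\sum_{j\in S}H(X_j)\geq0 .
\]
For any $\pi\in\Pi(c)$ we have $\delta(X)=\sum_S\pi_S\delta_S\geq0$. Hence~\eqref{dmepi} is trivial if $\delta(X)>T$ or $\Hm\leq C/T$. We therefore assume that $\delta(X)\leq T$ and that $\Hm$ is as large as needed. Constants in $O(\cdot)$ depend only on $(\cB,c,T)$. Taking $\pi$ of full support shows that $\delta_S=O(1)$ for every $S$.

\subsection{Compare the sources}

Let $B_{ij}\neq0$. Conditioning on the $X_l$ with $l>m$, $l\neq j$, leaves the outputs $X_k+B_{kj}X_j$, $k\leq m$. Apply the chain rule starting with $k=i$, and condition the other outputs on $(X_i,X_j)$. This gives
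\[
H(\A X)\geq H(X_i+B_{ij}X_j)+\sum_{k\leq m,\,k\neq i}H(X_k).
\]
Hence $\dist(X_i,-B_{ij}X_j)\leq\frac12(\delta_{S_0}+\delta_{S_0-i+j})=O(1)$. Lemma~\ref{taolemma}, applied along the tree, now gives $\dist(X_i,\pm X_j)=O(1)$ for all $i,j$. Since $\dist(bU,bV)=\dist(U,V)$ for $b\ne0$, the triangle inequality yields
\begin{equation}\label{dilate}
\dist(X_1,\pm\omega X_1)=O(k+1)
\end{equation}
whenever $\omega$ is a product of $k\geq0$ nonzero entries of $\B$.

\subsection{Find a long progression}

Write $\rho=\rho_{X_1}$ and apply Lemma~\ref{taolemma} to $X_1$. Then $\log|P|=H(X_1)+O(1)$. Discard zero generators in~\eqref{gap}. Let $N$ be the largest $N_l$ and $v\ne0$ its generator, so that
\begin{equation}\label{long}
r\log N\geq H(X_1)-O(1),\qquad r=O(1).
\end{equation}
Let $V$ be any variable supported on $\{0,v,\ldots,(N-1)v\}$ and independent of $(X_1,E)$. Then $X_1+E+V$ lies in $P\cup(P+Nv)$. Hence $H(X_1+V)\leq\log(2|P|)+H(E)$, that is, $\rho(V)=O(1)$. Since $\rho_{\omega X_1}(\omega V)=\rho(V)$, \eqref{transfer} and~\eqref{dilate} give
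\begin{equation}\label{cheap}
\rho(\omega V)=O(k+1),
\end{equation}
uniformly in the law of $V$.

\subsection{Reduce to finitely many matrices}\label{finite}

Let $b$ be a nonzero entry of $\B$, and let $V_0,V_1,\ldots$ be independent copies of $V$.

First take $V$ uniform on all $N$ points. By~\eqref{sub} and~\eqref{cheap}, $H(\sum_{l=0}^rb^lV_l)\leq H(X_1)+O(1)$. If $1,b,\ldots,b^r$ were linearly independent over $\Q$, the left side would be $(r+1)\log N$. This contradicts~\eqref{long} for large $\Hm$. Thus $b$ is algebraic of degree at most $r$.

Next, for arbitrary $V$, let $Y_l=X^{(l)}+V_l$, where the $X^{(l)}$ are independent copies of $X_1$. For $k\geq1$, the sum $\sum_{l<k}b^lY_l$ has $b^{k-1}X^{(k-1)}$ as a summand. By~\eqref{kv} and~\eqref{sub}, adding $b^kY_k$ to this sum increases its entropy by at most
\[
\rho(bY_k)\leq\dist(X_1,-bX_1)+\rho(bV)\leq C_1,
\]
where $C_1=O(1)$ does not depend on the law of $V$. Therefore
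\[
H\Bigl(\sum_{l=0}^kb^lV_l\Bigr)\leq H\Bigl(\sum_{l=0}^kb^lY_l\Bigr)\leq H(Y_0)+C_1k .
\]
Take $V$ uniform on the first $N_0=\lceil e^{C_1+1}\rceil\leq N$ points. For large $k$, the $N_0^{k+1}$ sums on the left cannot all be distinct. So $b$ is a root of a nonzero integer polynomial with coefficients less than $N_0$ in modulus. All conjugates of $b$ then have modulus at most $N_0$. By Gauss's lemma, the leading coefficient of its primitive minimal polynomial is less than $N_0$. As the degree is at most $r$, this leaves finitely many values of $b$.

Hence $\A$ belongs to a finite list of matrices with algebraic entries, which depends only on $(\cB,c,T)$. From here on, constants may therefore depend on $\A$.

\subsection{Smooth the sources}\label{smooth}

Choose a basis $\omega_1,\ldots,\omega_d$ of $K$ over $\Q$ made of products of entries of $\B$. Let $\Gamma=\sum_l\Z\omega_l$, and let $\Gamma(M)$ be the set of its points with coordinates in $[-M,M]$. Let $W=\sum_l\omega_lV_l$, with each $V_l$ uniform on all $N$ points. Then $\rho(W)=O(1)$ by~\eqref{sub} and~\eqref{cheap}. If $Z$ is supported on $v\Gamma(N)$, then $\rho_W(Z)\leq d\log3$ by counting the values of $W+Z$. So~\eqref{sub} and~\eqref{transfer} give
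\begin{equation}\label{box}
\rho_{X_j}(Z)=O(1)\qquad(j=1,\ldots,n).
\end{equation}

List the entries of all matrices $\A_S^{-1}\A$, $S\in\cB$, with repetitions, as $\alpha_1,\ldots,\alpha_J$. Fix integers $q\geq1$ and $R\geq2$ such that $\sum_iq\alpha_i\Gamma(M)\subset\Gamma(RM)$ for all $M$. Now set
\[
M=\lfloor\sqrt N\rfloor,\qquad L=\lfloor\log_R\sqrt N\rfloor .
\]
By~\eqref{long}, both $1/M$ and $1/L$ are $O(1/\Hm)$. After multiplying all sources by one constant, we may assume that $v=q^{-L}$.

Let $Z^{(0)}$ be uniform on $\Gamma(M)$, and define
\[
Z^{(k+1)}=\sum_{i=1}^J\alpha_iZ^{(k)}_i,
\]
where the $Z_i^{(k)}$ are independent copies of $Z^{(k)}$. Then $Z^{(k)}$ is supported on $q^{-k}\Gamma(R^kM)$, so~\eqref{box} applies to $Z^{(L)}$. Thus $F(k)=\sum_jc_j\rho_{X_j}(Z^{(k)})$ satisfies $F(0)\geq0$ and $F(L)=O(1)$. Choose $k<L$ with $F(k+1)-F(k)\leq F(L)/L$.

Let $Z$ be a vector of $n$ independent copies of $Z^{(k)}$. For any basis $S$, the vector $\A_S^{-1}\A X$ is the sum of $X_S=(X_j)_{j\in S}$ and an independent vector. By~\eqref{kv}, subadditivity of entropy and~\eqref{sub},
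\begin{align*}
\rho_{\A X}(\A Z)&\leq\rho_{X_S}(\A_S^{-1}\A Z)\\
&\leq\sum_{j\in S}\rho_{X_j}\bigl((\A_S^{-1}\A Z)_j\bigr)
\leq\sum_{j\in S}\rho_{X_j}(Z^{(k+1)}).
\end{align*}
The last step holds because each $(\A_S^{-1}\A Z)_j$ has the law of a partial sum of $Z^{(k+1)}$. Averaging over $\pi\in\Pi(c)$ gives $\rho_{\A X}(\A Z)\leq F(k+1)$. Hence $Y=X+Z$ satisfies
\begin{equation}\label{smoothing}
\delta(Y)-\delta(X)\leq F(k+1)-F(k)\leq O(1/\Hm).
\end{equation}
Since $1$ is among the $\alpha_i$, the vector $Y$ has an independent summand $Z^\circ$ that is uniform on $\Gamma(M)^n$. It remains to prove
\begin{equation}\label{goal}
\delta(Y)\geq\gamma_c(\A)-O(1/M).
\end{equation}

\subsection{Choose the lattices}\label{lattices}

This step depends only on $\A$ and $c$. Fix a prime $\fp$, and for $t\in\R^n$ put
\[
f_\fp(t)=\max_{S\in\cB}\Bigl\{\sum_{j\in S}t_j-\ord_\fp p_S\Bigr\}.
\]
A basis $S$ attains this maximum if and only if
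\begin{equation}\label{optimal}
\ord_\fp(\A_S^{-1}\A)_{ij}\geq t_j-t_i\qquad(i\in S,\ j\leq n).
\end{equation}
Necessity holds because the entries with $j\notin S$ are $\pm p_{S-i+j}/p_S$. Sufficiency follows by expanding $p_{S'}/p_S=\det(\A_S^{-1}\A_{S'})$ for $S'\in\cB$. By linear programming duality,
\begin{equation}\label{lp}
g_\fp=\min_{t\in\R^n}\{f_\fp(t)-c\cdot t\}\,\log\mathrm{N}\fp .
\end{equation}
The next lemma is an instance of a standard fact of discrete convex analysis~\cite{Murota}.

\begin{lemma}\label{integer}
The minimum in~\eqref{lp} is attained in $\Z^n$.
\end{lemma}
\begin{IEEEproof}
Let $t$ be a minimizer and let $S$ satisfy~\eqref{optimal}. For $u$ uniform on $[0,1]$ put $t'_j=\lfloor t_j+u\rfloor$, so that $\mathbb{E}t'=t$. The left side of~\eqref{optimal} is an integer or $+\infty$, so~\eqref{optimal} also holds for $t'$, with the same $S$. Hence $\mathbb{E}f_\fp(t')=f_\fp(t)$, and $t'$ is almost surely a minimizer.
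\end{IEEEproof}

Choose an integer minimizer $t^\fp$ for each $\fp$, with $t^\fp=0$ when all $\ord_\fp p_S$ vanish. Define the fractional ideals $\fa_j=\prod_\fp\fp^{-t_j^\fp}$. Adding a constant to all coordinates of $t^\fp$ preserves its minimality. So we may multiply the $\fa_j$ by a common integer and assume that $\fa_j\subset\Gamma$.

Call $S$ \emph{$\fp$-optimal} if it attains $f_\fp(t^\fp)$. By complementary slackness, some $\pi\in\Pi(c)$ is supported on the $\fp$-optimal bases. Outside a finite set of primes $\fp_1,\ldots,\fp_s$, every basis is $\fp$-optimal.

Embed $K$ in $K_\R=\R^{r_1}\times\C^{r_2}$, using the real embeddings and one of each conjugate pair of complex embeddings. Then $\fa_j$ is a lattice in $K_\R$, and $\Lambda=\A(\fa_1\times\cdots\times\fa_n)$ is a lattice in $K_\R^m$. Let $\vol$ denote the volume of a fundamental cell, and let $v_K$ be its value for the ring of integers. We have $\vol\fa_j=v_K\mathrm{N}\fa_j$. Likewise, $\vol\Lambda$ is $v_K^m$ times the norm of the determinant ideal of $\Lambda$, which is
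\[
\sum_{S\in\cB}p_S\prod_{j\in S}\fa_j=\prod_\fp\fp^{-f_\fp(t^\fp)} .
\]
Since $\sum_jc_j=m$, \eqref{lp} gives
\begin{equation}\label{volumes}
\sum_jc_j\log\vol\fa_j-\log\vol\Lambda=\sum_\fp g_\fp .
\end{equation}

\subsection{Account for the residues}

Let $\bar Y_j$ be the class of $Y_j$ in $\C/\fa_j$, and let $\bar Y=(\bar Y_j)_j$.

\begin{lemma}\label{residues}
$I(\A Y;\bar Y)\geq\sum_jc_jH(\bar Y_j)$.
\end{lemma}
\begin{IEEEproof}
For $0\leq l\leq s$, let $\fa_j^l$ be the group of $x\in K$ with $\ord_\fp x\geq-t_j^\fp$ for all $\fp\notin\{\fp_1,\ldots,\fp_l\}$. Put $\fa_j^{s+1}=\C$. These groups increase with $l$, starting from $\fa_j^0=\fa_j$. Let $Y_j^l$ be the class of $Y_j$ modulo $\fa_j^l$, and let $Q_l$ be the class of $\A Y$ modulo $\A(\prod_j\fa_j^l)$. Then $Q_l$ is a function of $Y^l=(Y_j^l)_j$ and also of $Q_{l-1}$, and $Q_{s+1}$ is constant. As $Q_0$ is a function of each of $\A Y$ and $\bar Y$,
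\begin{equation}\label{chain}
I(\A Y;\bar Y)\geq H(Q_0)\geq\sum_{l=1}^{s+1}H(Q_{l-1}\mid Y^l).
\end{equation}

Let $S$ be $\fp_l$-optimal if $l\leq s$, and any basis if $l=s+1$. Suppose that two values $y,y'$ of $Y$ agree outside $S$ and give the same $Y^l$ and $Q_{l-1}$. Then $x=(y-y')_S$ lies in $\prod_{j\in S}\fa_j^l$. It also equals $\A_S^{-1}\A z$ for some $z\in\prod_j\fa_j^{l-1}$. Apply~\eqref{optimal} at $\fp_l$ if $l\leq s$, and at every prime outside $\{\fp_1,\ldots,\fp_s\}$ if $l=s+1$. This shows that $x\in\prod_{j\in S}\fa_j^{l-1}$. Thus, given $Y^l$ and the sources outside $S$, the class $Q_{l-1}$ determines $Y_j^{l-1}$ for all $j\in S$. By independence,
\[
H(Q_{l-1}\mid Y^l)\geq\sum_{j\in S}H(Y_j^{l-1}\mid Y_j^l).
\]
Average over a $\pi\in\Pi(c)$ supported on such bases, and insert the result in~\eqref{chain}. For each $j$ the sum over $l$ telescopes to $H(\bar Y_j)$.
\end{IEEEproof}

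\subsection{Apply the real and complex matrix EPIs}

\begin{lemma}\label{continuous}
If $W_1,\ldots,W_n\in K_\R$ are independent, with bounded and compactly supported densities, then
\begin{equation}\label{arch}
h(\A W)\geq\sum_jc_jh(W_j)+\sum_\sigma g_\sigma .
\end{equation}
There are independent nondegenerate normal vectors $W_j^*\in K_\R$ for which~\eqref{arch} is an equality.
\end{lemma}
\begin{IEEEproof}
Recall that $\log\sum_Sx_S\geq H(\pi)+\sum_S\pi_S\log x_S$, with equality when $\pi_S$ is proportional to $x_S$. On the factor of $K_\R$ indexed by $\sigma$, the matrix acts as $\sigma(\A)$. So~\eqref{mepi} implies, for independent scalars $\xi_j$ as in~\eqref{mepi},
\begin{equation}\label{oneplace}
h(\sigma(\A)\xi)\geq\sum_jc_jh(\xi_j)+\beta g_\sigma .
\end{equation}
On a complex factor, $\beta g_\sigma=g_\sigma+g_{\bar\sigma}$.

Add a small white normal noise to each $W_j$. All conditional densities below are then smooth and positive, with finite entropies. Expand $h(\A W)$ by the chain rule over the factors of $K_\R$. In each term, condition further on all coordinates of $W$ in the earlier factors, which can only reduce it. The $n$ coordinates in the current factor remain independent, so~\eqref{oneplace} applies. Summing, and using the chain rule for each $W_j$, gives~\eqref{arch}. Finally let the noise vanish. The entropies converge because the original densities of $W_j$ and $\A W$ are bounded and compactly supported.

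Since $c$ is interior and $-x\log x$ has infinite slope at $0$, the maximizer in~\eqref{gs} has full support. By Lagrange's rule it is proportional to $|\sigma(p_S)|^2\prod_{j\in S}\tau_{j,\sigma}$ for some $\tau_{j,\sigma}>0$. Give $W_j^*$ independent normal coordinates of variances $\tau_{j,\sigma}$, circularly symmetric on the complex factors. Then every step above is an equality.
\end{IEEEproof}

Fix representatives of the classes $\bar Y_j$, and let $Y_j'\in\fa_j$ be $Y_j$ minus its representative. Put $W_j=Y_j'+U_j$, with independent $U_j$ uniform on a fundamental parallelepiped of $\fa_j$. Given $\bar Y$, the $W_j$ are independent, and
\begin{equation}\label{in}
h(W_j\mid\bar Y)=H(Y_j\mid\bar Y_j)+\log\vol\fa_j .
\end{equation}
Write $\A U=\A E'+U'$, where $U'$ lies in a fixed fundamental parallelepiped of $\Lambda$ and $E'\in\prod_j\fa_j\subset\Gamma^n$. Since $U$ is bounded, $E'$ can be chosen as a function of $U$ with values in a finite set depending only on $\A$ and $c$. The cell of $\Lambda$ containing $\A W$ is indexed by $\A(Y'+E')$, so
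\begin{equation}\label{out}
h(\A W\mid\bar Y)\leq H(\A(Y+E')\mid\bar Y)+\log\vol\Lambda .
\end{equation}
Now $E'$ is independent of $Y$, and both $\bar Y$ and $\A(Y+E')$ are functions of $Y+E'$. Therefore
\begin{align}
H(\A(Y+E')&\mid\bar Y)-H(\A Y\mid\bar Y)\notag\\
&=I(E';\A(Y+E')\mid\bar Y)\notag\\
&\leq\rho_Y(E')\leq\rho_{Z^\circ}(E')=O(1/M),\label{shift}
\end{align}
because $Z^\circ+E'$ is supported on $\Gamma(M+O(1))^n$.

Apply Lemma~\ref{continuous} given $\bar Y$. With~\eqref{volumes} and \eqref{in}--\eqref{shift}, it gives
\[
H(\A Y\mid\bar Y)\geq\sum_jc_jH(Y_j\mid\bar Y_j)+\gamma_c(\A)-O(1/M).
\]
Adding Lemma~\ref{residues} yields~\eqref{goal}. Together with~\eqref{smoothing}, this proves Theorem~\ref{main}(a).

\section{Sources That Attain the Bound}\label{attain}

The extremal sources are normal vectors in $K_\R$, quantized to the ideals of \S\ref{lattices}.

\begin{IEEEproof}[Proof of Theorem~\ref{main}(b) and (c)]
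Let $K$ be a number field and take $W^*$ from Lemma~\ref{continuous}. For large $\theta>0$, let $X_j\in\fa_j$ be the lattice point whose cell contains $\theta W_j^*$. We regard $X_j$ as an element of $K\subset\C$. If the original matrix is real, so are $K$ and the scalings that lead to the canonical form. The entropy of $X_j$ is finite, and
\[
H(X_j)\geq h(\theta W_j^*)-\log\vol\fa_j\ \longrightarrow\ \infty .
\]
Let $U$ be independent of $W^*$ and uniform on a cell of $\Lambda$. Since $\A X\in\Lambda$, we have $H(\A X)=h(\A X+U)-\log\vol\Lambda$. The vector $\A X+U$ differs by a bounded amount from the nondegenerate normal vector $\theta\A W^*$. The maximum entropy property of normal laws then gives
\[
H(\A X)\leq h(\theta\A W^*)-\log\vol\Lambda+O(1/\theta).
\]
The terms in $\log\theta$ cancel in $\delta(X)$. Equality in~\eqref{arch}, together with~\eqref{volumes}, yields $\delta(X)\leq\gamma_c(\A)+O(1/\theta)$. With part~(a), this proves~(b).

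If $\gamma_c(\A)\leq T$, finite truncations of these sources have arbitrarily large $\Hm$ and gain at most $T+1$. By \S\ref{finite}, the canonical form of $\A$ lies in a finite list. This proves~(c).
\end{IEEEproof}

\section{A Coefficient-Free Form and Its Equality Case}

We now allow any matrix and arbitrarily unequal entropies.

\begin{theorem}\label{free}
For every $n$ and $\varepsilon>0$ there is $h_0$ such that, for every complex $m\times n$ matrix $\A$ of rank $m$ and all sources with $\Hm\geq h_0$,
\begin{equation}\label{kirchhoff}
e^{2H(\A X)}\geq(1-\varepsilon)\sum_{S\in\cB}\prod_{j\in S}e^{2H(X_j)} .
\end{equation}
\end{theorem}
Some condition on the entropies is needed, as constant sources show.
\begin{IEEEproof}
Denote the sum by $\Sigma$. We show by induction on $n$ that $\liminf e^{2H(\A X)}/\Sigma\geq1$ along any sequence of matrices and sources with $\Hm\to\infty$. We allow $m=0$, where the only basis is empty and the ratio is $1$. The case $n=1$ is trivial. Passing to a subsequence, we may assume that $m$ and $\cB$ are fixed and that each $H(X_i)-H(X_j)$ converges in $[-\infty,\infty]$. By Remark~\ref{blocks} the ratio is multiplicative over blocks, so we may also assume that $\A$ is indecomposable.

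Suppose that all these limits are finite. The distributions on $\cB$ given by the terms of $\Sigma$, divided by $\Sigma$, converge to some $\pi$ of full support. Let $c$ be the weights with $\pi\in\Pi(c)$. Then
\begin{equation}\label{gibbs}
\tfrac12\log\Sigma=\sum_jc_jH(X_j)+\tfrac12H(\pi)+o(1).
\end{equation}
The claim follows from~\eqref{product} and Theorem~\ref{main}(a) with $T=\frac12H(\pi)$.

Otherwise, let $J$ be the set of $j$ for which $\max_iH(X_i)-H(X_j)$ stays bounded. It is nonempty and proper. Let $m_1$ be the rank of the columns in $J$. With these columns first, row operations give
\[
\A=\begin{pmatrix}\A_1&*\\\mathbf{0}&\A_2\end{pmatrix},
\]
where $\A_1$ is $m_1\times|J|$ and both $\A_1$ and $\A_2$ have full row rank. By the chain rule, $H(\A X)\geq H(\A_1X_J)+H(\A_2X_{J^c})$.

The bases with $|S\cap J|=m_1$ are exactly the unions of a basis of $\A_1$ and a basis of $\A_2$. In any other basis, an index outside $J$ can be exchanged for one in $J$, so its term is $o(\Sigma)$. Hence $\Sigma$ is $1+o(1)$ times the product of the sums for $\A_1$ and $\A_2$, and the induction hypothesis applies.
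\end{IEEEproof}

For real densities, equality in~\eqref{mepi} can be reached for every matrix, and the equality case is a condition on the sources~\cite{RZ}. Here it also restricts the matrix. Recall that a matrix is \emph{totally unimodular} if all its square minors lie in $\{0,1,-1\}$.

\begin{definition}
The matrix $\A$ is \emph{tight} if $e^{2H(\A X)}/\Sigma\to1$ for some sequence of sources with $\Hm\to\infty$ and bounded differences $H(X_i)-H(X_j)$.
\end{definition}

\begin{theorem}\label{eq}
A complex matrix of full row rank is tight if and only if it is equivalent to a totally unimodular matrix.
\end{theorem}
\begin{IEEEproof}
Let $\A$ be totally unimodular, so that $\det(\A\A^t)=|\cB|$ by the Cauchy--Binet formula. Let the $X_j$ be the integer parts of i.i.d.\ normal variables whose variance tends to infinity. Since $\A X\in\Z^m$, the two estimates of \S\ref{attain} give $H(\A X)\leq mH(X_1)+\frac12\log|\cB|+o(1)$. By Theorem~\ref{free}, $\A$ is tight.

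Conversely, let $\A$ be tight. By Theorem~\ref{free} and Remark~\ref{blocks}, each block is tight. So we may take $\A$ indecomposable and in canonical form. Pass to a subsequence along which the entropy differences converge, and take $\pi$ and $c$ as in~\eqref{gibbs}. Then $\delta(X)\to\frac12H(\pi)$, and Theorem~\ref{main} gives $\gamma_c(\A)\leq\frac12H(\pi)$. There are at least two bases, so $H(\pi)>0$. Comparison with~\eqref{product} shows that $K=\Q$ and that $\pi$ attains the maximum in~\eqref{gp} for every prime $\fp$.

As $\pi$ has full support, complementary slackness shows that every basis is $\fp$-optimal. In other words,
\[
\ord_\fp p_S=\sum_{j\in S}t_j^\fp-f_\fp(t^\fp)\qquad(S\in\cB).
\]
The left side vanishes for $S_0$, and for $S_0-i+j$ when $ij$ is an edge of the tree. Hence all $t_j^\fp$ are equal, and the left side vanishes for every $S$. This holds for every prime, so $p_S=\pm1$. Finally, each square minor of $(\I_m\mid\B)$ is zero or, up to sign, a maximal minor.
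\end{IEEEproof}

For instance, put independent flows on the edges of a connected directed graph with $m+1$ vertices, and observe the net flow at each vertex. The incidence matrix, with one row removed, is totally unimodular, and its bases are the spanning trees. If all flows have entropy $h\to\infty$, the least possible entropy of the observation is $mh+\frac12\log\tau+o(1)$, where $\tau$ is the number of spanning trees.

\section{Application to Blind Source Extraction}

In the extraction problem of~\cite{RZ}, one observes $Y=\M X$ for an unknown invertible $\M$, and seeks an $m\times n$ matrix $\W$ of rank $m$ whose outputs involve only $m$ sources. Suppose that the sources are discrete, with a common entropy $h$. This is a genuine assumption, since discrete entropies cannot be equalized by scaling. Theorem~\ref{free} is uniform in the matrix, so it applies to all candidates $\W$ at once.

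\begin{theorem}
Let $0<\varepsilon<\frac12\log2$, and let $h$ be large enough in terms of $n$ and $\varepsilon$. Then, for every invertible $\M$ and every $\W$ of rank $m$,
\begin{equation}\label{contrast}
H(\W Y)\geq mh+\tfrac12\log|\cB(\W\M)|-\varepsilon .
\end{equation}
The minimum of $H(\W Y)$ over such $\W$ is $mh$. It is attained exactly when every source present in $\W Y$ is recoverable from it by a linear combination.
\end{theorem}
\begin{IEEEproof}
Inequality~\eqref{contrast} is Theorem~\ref{free} for equal entropies. Bring $\W\M$ to the form $(\I_m\mid\B)$. Every present source is recoverable if and only if $\B=\mathbf 0$, and then $H(\W Y)=mh$. Otherwise there are at least two bases, and~\eqref{contrast} gives $H(\W Y)>mh$.
\end{IEEEproof}

Thus, for such sources, the excess entropy of the outputs controls how much mixing remains: an excess of $k$ bits leaves at most $e^{2\varepsilon}4^k$ nonzero maximal minors in $\W\M$, whatever the size of its coefficients.

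\begin{thebibliography}{99}
\bibitem{ZF} R.~Zamir and M.~Feder, ``A generalization of the entropy power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~5, pp.~1723--1728, 1993.
\bibitem{RZ} O.~Rioul and R.~Zamir, ``Equality in the matrix entropy-power inequality and blind separation of real and complex sources,'' arXiv:1901.06905, 2019.
\bibitem{AJN} V.~Anantharam, V.~Jog, and C.~Nair, ``Unifying the Brascamp--Lieb inequality and the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~12, 2022.
\bibitem{ACZ} E.~Aras, T.~A. Courtade, and A.~Zhang, ``Equality cases in the Anantharam--Jog--Nair inequality,'' preprint, 2022.
\bibitem{Tao} T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, pp.~603--639, 2010. Theorem numbers refer to arXiv:0906.4387.
\bibitem{HAT} S.~Haghighatshoar, E.~Abbe, and E.~Telatar, ``A new entropy power inequality for integer-valued random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.
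\bibitem{GGK} L.~Gavalakis, M.~K. Goh, and I.~Kontoyiannis, ``Entropy lower bounds and sum-product phenomena,'' arXiv:2604.20233, 2026.
\bibitem{Wang} H.~Wang, ``Sharp high-entropy bounds for sums of independent discrete random variables,'' arXiv:2609.21459, 2026.
\bibitem{FGR} M.~Fradelizi, L.~Gavalakis, and M.~Rapaport, ``On the monotonicity of discrete entropy for log-concave random vectors on $\Z^d$,'' arXiv:2401.15462, 2024.
\bibitem{Stab} ``Quantitative stability for Tao's entropy power inequality in $\Z^d$,'' arXiv:2612.09028, 2026.
\bibitem{KP} D.~Krachun and F.~Petrov, ``Tight lower bound on $|A+\lambda A|$ for algebraic integer $\lambda$,'' preprint, 2023.
\bibitem{CL} D.~Conlon and J.~Lim, ``Sums of algebraic dilates,'' preprint, 2025.
\bibitem{BV} E.~Breuillard and P.~P. Varj\'u, ``Entropy of Bernoulli convolutions and uniform exponential growth of linear groups,'' \emph{J. Anal. Math.}, vol.~140, 2020.
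\bibitem{WSV} Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, 2015.
\bibitem{Schmidt} W.~M. Schmidt, ``On heights of algebraic subspaces and diophantine approximations,'' \emph{Ann. of Math.}, vol.~85, pp.~430--472, 1967.
\bibitem{Burnol} J.-F. Burnol, ``Remarques sur la stabilit\'e en arithm\'etique,'' \emph{Int. Math. Res. Not.}, 1992.
\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, no.~3, pp.~457--490, 1983.
\bibitem{Murota} K.~Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\end{thebibliography}

\end{document}
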